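\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cST}{\mathcal{ST}}
\newcommand{\cSP}{\mathcal{SP}}
\newcommand{\core}{\mathit{core}}

\title{Flattening Epistemic Theories:\\ the Price of Nesting and the Power of One Atom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In 2011, Truszczy\'nski extended epistemic specifications to theories in
which the operator $K$ may be nested, and showed that the complexity of
model existence does not change. We ask what it costs to remove nesting from
a finite theory while keeping its epistemic (stable, supported) models. If
possible worlds are recoded one at a time, as in the elimination of strong
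negation, then no number of new atoms helps. For $d\le\varepsilon\log N$,
bringing a theory of length $N$ down to $K$-depth $d$ takes, in the worst
case, length $2^{\Theta(dN^{1/d})}$ and, up to a factor of $N$,
$2^{\Theta(N^{1/d})}$ distinct subformulas. These bounds are unconditional
and hold also for the modal logic S5. In contrast, a \emph{single} new atom,
whose value may depend on the whole possible-world structure, reduces the
depth to 1 with polynomially many distinct subformulas. The length can be
kept polynomial for theories of bounded depth, and quasi-polynomial in
general.
\end{abstract}

\section{Introduction}

Gelfond \cite{g91} added a modal operator $K$ to disjunctive logic programs
so that a rule could refer to what holds in all answer sets. Twenty years
later, Truszczy\'nski \cite{t11} recast the formalism in the ordinary
language of modal logic. His construction turns each of the classical, stable
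and supported semantics into an epistemic one. He applied it first to
\emph{epistemic programs}, where $K$ stands only in front of modal-free
formulas, and then to arbitrary \emph{epistemic theories}, where $K$ may be
nested. Under each semantics, model existence turned out to be no harder for
theories than for programs. For later developments we refer to the survey
\cite{ffg22}.

That paper closes by asking which features of the language can be compiled
away. Strong negation can, by rewriting each possible world over a larger set
of atoms. Epistemic premises cannot, nor can disjunction under the stable
semantics, unless the polynomial hierarchy collapses. Nesting is absent from
this list. The complexity results do not decide its status, since a reduction
between decision problems need not preserve models.

We show that the answer depends sharply on what a translation may do. Suppose
first that it recodes each possible world separately, using any number of new
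atoms. Then every level of nesting matters. For $d$ up to a small constant
times $\log N$, the worst-case length of a depth-$d$ translation of a theory
of length $N$ is $2^{\Theta(dN^{1/d})}$. If repeated subformulas are counted
once, the cost is $2^{\Theta(N^{1/d})}$, up to a factor of $N$. Theories of
depth $d+1$ already attain both bounds.

Suppose next that a translation may add one atom and use it to mark some
worlds of an epistemic model. Then every finite theory can be brought to
depth 1 with polynomially many distinct subformulas. Nothing similar happens
in classical logic, where an auxiliary atom $z$ is removed from $F$ by
writing $F[z/\top]\lor F[z/\bot]$.

Two ways of removing nesting have long been known. One is the exponential
case analysis that gives the normal forms of S5 and of autoepistemic logic
\cite{k88}. The other is to name each nested modal atom by its own new atom.
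The closest recent work is by Berkholz, Kuske and Schwarz \cite{bks25}, who
balance S5 formulas in the manner of Spira \cite{s71}. This yields polynomial
length at logarithmic depth, and our lower bound shows that logarithmic depth
is necessary even if only $K$ is counted. Other succinctness results concern
normal forms of S5 \cite{bfm10} or logics with several agents \cite{fhik13}.
Gottlob \cite{go95} showed that trees of dependent $\mathit{NP}$ queries can
be replaced by parallel ones, but the new queries speak about tuples of
witnesses, while a modal atom inspects one world at a time. We know of no
earlier trade-off between depth and length in these logics, and of no
polynomial flattening with a bounded number of new atoms.

\section{Epistemic Theories and Nested Knowledge}

We begin with a variant of Gelfond's scholarship example. Let
$I=\{1,\ldots,k\}$ be a set of students, and let $e_i$ and $f_i$ say that
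student $i$ is eligible and funded, respectively. The formula
\begin{equation}\label{eq:ex}
K\neg\bigwedge_{i\in I}(f_i\leftrightarrow Ke_i)
\end{equation}
says that the list of funded students is known to differ from the list of
students known to be eligible. Let us write a world as a pair $(E,F)$ of
subsets of $I$. Given $X\subseteq I$, take all worlds $(I,F)$ and one world
$(X,Y)$ with $Y\neq X$. Formula (\ref{eq:ex}) is false in this collection,
and becomes true when $(I,X)$ is deleted. If $\psi$ is modal-free and $K\psi$
notices the deletion, then $(I,X)$ is the only world of the form $(I,F)$ that
falsifies $\psi$. Thus, expressing (\ref{eq:ex}) without nesting takes $2^k$
modal atoms.

Nesting is not always so expensive. If we replace $f_i$ by $e_i$ in
(\ref{eq:ex}) and negate the result, we state that there is a least world,
the property behind the least-model encodings in \cite{t11}. This has a short
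description without nesting: for some $j$, at least $j$ atoms are known and
some world contains at most $j$ atoms. A lower bound must therefore allow for
modal atoms that test many worlds at once.

We now fix the terminology. All theories are finite and all logarithms are
binary. Formulas are built from atoms and $\bot$ by means of
$\land,\lor,\to$ and $K$. We write $\neg\varphi$ for $\varphi\to\bot$, $\top$
for $\neg\bot$, and $\varphi\leftrightarrow\psi$ for
$(\varphi\to\psi)\land(\psi\to\varphi)$. The \emph{modal atoms} of a theory
are all its subformulas $K\psi$, including the nested ones. Its \emph{depth}
is the maximum number of nested occurrences of $K$, and it is \emph{flat} if
the depth is at most 1. A formula is \emph{subjective} if all its atom
occurrences are in the scope of $K$. The \emph{length} $|T|$ of $T$ is the
number of nodes in its syntax trees. The \emph{size} $\|T\|$ is the number of
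its distinct subformulas.

Let $V$ be the set of atoms of $T$. A \emph{world} is a subset of $V$, and a
\emph{structure} is a nonempty set of worlds. For any set $\cA$ of worlds and
any world $W$, the relation $\la\cA,W\ra\models\varphi$ treats Boolean
connectives classically, and $\la\cA,W\ra\models K\psi$ holds if
$\la\cA,W'\ra\models\psi$ for all $W'\in\cA$. We omit $W$ for subjective
formulas. Two formulas are \emph{equivalent} if they agree on all pairs
$\la\cA,W\ra$, including those with $\cA=\emptyset$.

For a modal-free theory $F$ over $V$, we denote its sets of models, stable
models \cite{f05} and supported models \cite{t10} by $\cM(F)$, $\cST(F)$ and
$\cSP(F)$. To recall the last two, we use a relation $X\models^W\varphi$,
where $X\subseteq W$. It treats atoms, $\bot$, $\land$ and $\lor$ as
$X\models\varphi$ does, and $X\models^W\varphi\to\psi$ means:
\begin{quote}
for $\cST$: $W\models\varphi\to\psi$, and $X\models^W\varphi$ implies
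$X\models^W\psi$;\\
for $\cSP$: $W\models\varphi$ implies $X\models^W\psi$.
\end{quote}
A model $W$ of $F$ is stable (supported) if no $X\subsetneq W$ satisfies
$X\models^W F$. From now on, $\cS$ and $\cS'$ range over $\cM$, $\cST$ and
$\cSP$. Three standard properties follow from the definitions.
\begin{enumerate}
\item[(S1)] Replacing an atom-free subformula by its truth value does not
change $\cS(F)$.
\item[(S2)] $\cS(F\cup\{\neg\varphi\})=\{W\in\cS(F)\mid
W\not\models\varphi\}$.
\item[(S3)] If $z\notin V$ then, over $V\cup\{z\}$, the set
$\cS(F\cup\{z\lor\neg z\})$ consists of all $W$ and $W\cup\{z\}$ with
$W\in\cS(F)$.
\end{enumerate}
We call $\neg\varphi$ a \emph{constraint} and $z\lor\neg z$ a \emph{choice
rule}.

\begin{definition}[\cite{t11}]
The \emph{reduct} $T^\cA$ is the theory over $V$ that results from $T$ when
each maximal modal atom is replaced by its truth value in $\cA$. A structure
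$\cA$ is an \emph{epistemic $\cS$-model} of $T$ if $\cA=\cS(T^\cA)$.
\end{definition}

\begin{remark}
In \cite{t11}, worlds are subsets of an infinite set of atoms. Atoms outside
$V$ are unconstrained under $\cM$ and false under $\cST$ and $\cSP$, so
nothing is lost by ignoring them.
\end{remark}

\begin{definition}
A theory $T'$ under $\cS'$ is a \emph{world-by-world translation} of $T$
under $\cS$ if one can assign to the worlds $W$ of $T$ nonempty, pairwise
disjoint sets $\pi(W)$ of worlds of $T'$ so that the epistemic $\cS'$-models
of $T'$ are exactly the structures $\pi(\cA)=\bigcup_{W\in\cA}\pi(W)$, where
$\cA$ is an epistemic $\cS$-model of $T$.
\end{definition}

The simplest case is $\pi(W)=\{W\}$. The definition also admits any number of
new atoms that are constant, unconstrained, or defined by modal-free
formulas. We do not require $\pi$ to be efficiently computable.

\section{Reducing the Depth without New Atoms}

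The value of a modal atom does not depend on the current world, so it can be
pulled out of the scope of $K$ by case analysis. As in formula balancing
\cite{s71,bks25}, the point is to do so at few places.

\begin{proposition}\label{prop:up}
Let $b\ge1$ and $d\ge0$ be integers, and let $\varphi$ be a subjective
formula with fewer than $(b+1)^d$ occurrences of $K$. Then $\varphi$ is
equivalent to
\begin{enumerate}
\item a subjective formula of depth at most $d$ and length at most
$2^{(b+3)d}|\varphi|$;
\item a subjective formula of depth at most $d$ and size $O(2^b|\varphi|)$.
\end{enumerate}
\end{proposition}
Proof: We write $\alpha^\top$ for $\alpha$ and $\alpha^\bot$ for
$\neg\alpha$.

(1) We use induction on $d$, the case $d=0$ being trivial. Let
$\theta=(b+1)^{d-1}$. As long as the current formula has a modal atom
containing at least $\theta$ occurrences of $K$, we choose an innermost
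occurrence of such an atom and replace it by a new placeholder. Let
$\alpha_1,\ldots,\alpha_l$ be the removed formulas, in order, and let
$\alpha_0$ be what remains. Each step removes at least $\theta$ occurrences
of $K$, so $l\le b$.

For $g\in\{\top,\bot\}^l$, let $\alpha_i[g]$ result from $\alpha_i$ by
substituting $g_j$ for the $j$th placeholder. For $i\ge1$, only placeholders
with $j<i$ occur in $\alpha_i$. Hence, in any set of worlds, exactly one $g$
satisfies $\bigwedge_{i\ge1}\alpha_i[g]^{g_i}$, and it lists the actual
values of the removed subformulas. Thus $\varphi$ is equivalent to
\[
\bigvee_g\Bigl(\alpha_0[g]\land\bigwedge_{i=1}^l\alpha_i[g]^{g_i}\Bigr).
\]
This formula has length at most $2^l(|\varphi|+6l+1)\le2^{b+3}|\varphi|$.
Each modal atom in $\alpha_0[g]$, and each modal atom properly inside
$\alpha_i[g]$ for $i\ge1$, has fewer than $\theta$ occurrences of $K$. We
apply the induction hypothesis to the maximal ones among them. The depth
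becomes at most $d$, and the length grows by a factor of at most
$2^{(b+3)(d-1)}$.

(2) Let the \emph{level} of a modal atom be the least $j$ such that it has
fewer than $(b+1)^j$ occurrences of $K$. Let $\alpha=K\psi$ have level $j$.
At most $b$ of the maximal occurrences of modal atoms in $\psi$ have level
$j$. Call them $\alpha_1,\ldots,\alpha_l$ and define recursively
\[
\alpha^*=\bigvee_{g\in\{\top,\bot\}^l}
\Bigl(K\psi_g\land\bigwedge_{i=1}^l(\alpha_i^*)^{g_i}\Bigr).
\]
Here $\psi_g$ results from $\psi$ by replacing each $\alpha_i$ with $g_i$ and
every other maximal modal atom $\gamma$ with $\gamma^*$. By induction,
$\alpha^*$ is equivalent to $\alpha$ and has depth at most $j$. The step
creates $O(2^bn_\alpha)$ subformulas, where $n_\alpha$ is the length of
$\psi$ with maximal modal atoms counted as single symbols. The numbers
$n_\alpha$ sum to at most $|\varphi|$. It remains to replace each maximal
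modal atom $\alpha$ of $\varphi$ by $\alpha^*$. \hfill$\Box$

\begin{theorem}\label{thm:up}
Let $T$ be a theory of length $N$ and let $d\ge1$. There are theories $T_1$
and $T_2$ of depth at most $d$, with the same atoms as $T$ and the same
epistemic $\cS$-models for every $\cS$, such that $|T_1|=2^{O(dN^{1/d})}$ and
$\|T_2\|=O(N2^{N^{1/d}})$.
\end{theorem}
Proof: We apply Proposition~\ref{prop:up} with $b=\lfloor N^{1/d}\rfloor$ to
the maximal modal atoms of $T$. By (S1), $\cS(T_i^\cA)=\cS(T^\cA)$ for every
$\cA$. In the bound on $|T_1|$, the factor $N$ is absorbed because
$\log N\le dN^{1/d}$. \hfill$\Box$

\section{Lower Bounds}

We will now show that both exponents are optimal. The construction iterates
the idea of formula (\ref{eq:ex}). A bit is stored as the absence of one
world, and other bits determine which world it is. In this respect it
resembles pointer chasing in communication complexity \cite{nw93}.

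Let $d,k\ge1$. We build a tree whose nodes have \emph{types} $(h,r)$. The
root $\rho$ has type $(d,kd)$. Nodes of type $(0,r)$ are leaves. A node of
type $(h,r)$ with $h\ge1$ has $2r$ children, two of type $(h-1,j)$ for each
$j=1,\ldots,r$. We write $C(v)$ for the set of children of $v$. The number of
nodes is
\[
M=\sum_{i=0}^d2^i\binom{kd+i-1}{i}\le2^d\binom{kd+d}{d}
\le(2e(k+1))^d\le(11k)^d.
\]

We identify the nodes with $1,\ldots,M$. The atoms are $p_0,\ldots,p_M$ and
$x_u$, for $u\ne\rho$. Let $\mathit{in}_v=p_{v-1}\land\neg p_v$. Starting
with the leaves, we define
\[
\eta_v=\mathit{in}_v\land\bigwedge_{u\in C(v)}(x_u\leftrightarrow\beta_u),
\qquad\beta_v=K\neg\eta_v.
\]
The theory $T_{d,k}$ consists of choice rules for all atoms and of the
following constraints:
\begin{enumerate}
\item $\neg\neg p_0$, $\neg p_M$, and $\neg(p_v\land\neg p_{v-1})$ for every
node $v$;
\item $\neg(x_u\land\neg\mathit{in}_v)$ for every node $v$ and every
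$u\in C(v)$;
\item $\neg(\beta_v\land\eta_v)$ for every node $v$.
\end{enumerate}
Its depth is $d+1$. Since $\leftrightarrow$ doubles its arguments,
$|\beta_v|=O(2^dM_v)$, where $M_v$ is the number of nodes in the subtree of
$v$. As $\sum_vM_v\le(d+1)M$, there is an absolute constant $c_0$ such that
$|T_{d,k}|\le(c_0k)^d$.

Let $U$ be the set of worlds satisfying the constraints of the first two
groups. Such a world satisfies exactly one formula $\mathit{in}_v$, and we
identify it with the pair $(v,X)$, where $X\subseteq C(v)$ is the set of
those $u$ for which $x_u$ is true. The pairs with a given $v$ form the
\emph{block} $U_v$. For a set $s$ of nodes, let
\[
w_v(s)=(v,s\cap C(v)),\qquad H_s=\{w_v(s)\mid v\in s\},\qquad
\cA_s=U\setminus H_s.
\]
The set $H_s$ contains at most one world from each block. In particular,
$\cA_s\neq\emptyset$.

\begin{lemma}\label{lem:models}
We have $\cA_s\models\beta_v$ if and only if $v\in s$. For every $\cS$, the
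epistemic $\cS$-models of $T_{d,k}$ are exactly the structures $\cA_s$.
\end{lemma}
Proof: Assume the first claim for the children of $v$. Then $w_v(s)$ is the
only world of $U$ that satisfies $\eta_v$ with respect to $\cA_s$. So
$\beta_v$ holds exactly when $w_v(s)\in H_s$, that is, when $v\in s$. Next,
let $\cA$ be any structure and $s=\{v\mid\cA\models\beta_v\}$. By (S2) and
(S3), $\cS(T_{d,k}^\cA)=\cA_s$. These two facts give the second claim.
\hfill$\Box$

\smallskip
Let $T'$ be a world-by-world translation of $T_{d,k}$ of depth at most $d$,
with the map $\pi$. An epistemic model is determined by its reduct. Hence,
\begin{quote}
$(*)$ for every $s$ with $\rho\notin s$, some modal atom of $T'$ has
different values in $\pi(\cA_s)$ and $\pi(\cA_{s\cup\{\rho\}})$.
\end{quote}
Apart from the depth bound, this is all we will use about $T'$. The
\emph{test set} of its modal atom $\alpha=K\psi$ \emph{under} $s$ is
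\[
R_\alpha(s)=\{w\in U\mid\la\pi(\cA_s),W'\ra\not\models\psi
\mbox{ for some }W'\in\pi(w)\}.
\]
Thus $\alpha$ is true under $s$, that is, in $\pi(\cA_s)$, if and only if
$R_\alpha(s)\subseteq H_s$. Let $\Gamma_\alpha$ be the set of modal atoms
properly inside $\alpha$. The set $R_\alpha(s)$ depends on $s$ only through
the truth values of the members of $\Gamma_\alpha$. We say that $\alpha$
\emph{hits} $v$ under $s$ if
\[
R_\alpha(s)\cap U_v=\{w_v(s)\}.
\]

\begin{lemma}\label{lem:flip}
Let $\Gamma$ be a set of modal atoms of $T'$ such that
$\Gamma_\alpha\subseteq\Gamma$ for all $\alpha\in\Gamma$. Let $B$ be either
$\{\rho\}$ or a set of children of a node not in $s$, and let $s'$ agree with
$s$ outside $B$. If no member of $\Gamma$ hits a node of $B$ under $s$, then
each member of $\Gamma$ has the same test set and the same truth value under
$s$ and $s'$.
\end{lemma}
Proof: We have $w_u(s)=w_u(s')$ for every node $u$ other than the parent of
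the nodes of $B$. That parent, if it exists, is in neither $s$ nor $s'$. So
$H_s$ and $H_{s'}$ differ only in worlds $w_u(s)$ with $u\in B$.

Let $\alpha\in\Gamma$. By induction on the depth, the members of
$\Gamma_\alpha$ keep their values, and so $\alpha$ keeps its test set $R$.
Suppose its truth value changes. Then $R$ is contained in exactly one of
$H_s$ and $H_{s'}$. Consequently, $R$ contains some $w_u(s)$ with $u\in B$,
and no other world of $U_u$. Thus $\alpha$ hits $u$ under $s$, a
contradiction. \hfill$\Box$

\smallskip
Let $\mu_v$ be the uniform distribution on the sets $s$ that contain neither
$v$ nor any ancestor of $v$. Let $P(\alpha,v)$ be the $\mu_v$-probability
that $\alpha$ hits $v$. We define the \emph{weight} of $\alpha$ recursively
by
\[
\omega(\alpha)=1+4\sum_{\gamma\in\Gamma_\alpha}\omega(\gamma).
\]

\begin{lemma}\label{lem:hit}
If $v$ has type $(h,r)$ and $\alpha$ has depth at most $h$, then
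$P(\alpha,v)\le2^{-r}\omega(\alpha)$.
\end{lemma}
Proof: We use induction on the depth of $\alpha$. Let
$\Omega=\sum_{\gamma\in\Gamma_\alpha}\omega(\gamma)$, and draw $s$ from
$\mu_v$. Let $J(s)$ be the largest $j$ such that a member of $\Gamma_\alpha$
hits a child of $v$ of type $(h-1,j)$ under $s$. If there is no such $j$, let
$J(s)=0$.

Consider a child $u$ of $v$ of type $(h-1,j)$. If no member of
$\Gamma_\alpha$ hits $u$ under $s\setminus\{u\}$ then, by
Lemma~\ref{lem:flip} with $B=\{u\}$, none does under $s$. The set
$s\setminus\{u\}$ is distributed according to $\mu_u$, and the members of
$\Gamma_\alpha$ have depth at most $h-1$. By the induction hypothesis, $u$ is
hit by one of them with probability at most $2^{-j}\Omega$. There are two
children of this type, so
\[
\Pr[J=j]\le2\cdot2^{-j}\Omega\qquad(1\le j\le r).
\]

Now let $0\le j\le r$, and let $B$ consist of the $2(r-j)$ children of $v$ of
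types $(h-1,j')$ with $j'>j$. Suppose $J(s)=j$ and $s'$ agrees with $s$
outside $B$. By Lemma~\ref{lem:flip}, the members of $\Gamma_\alpha$ have the
same test sets and values under $s'$ as under $s$. Also, $w_u(s')=w_u(s)$ for
all $u\in C(v)$. Hence $J(s')=j$ and $R_\alpha(s')=R_\alpha(s)$.

It follows that the event $J=j$ splits into classes of $4^{r-j}$ equally
likely sets. Within a class the test set of $\alpha$ is fixed, while the
worlds $w_v(s')$ are pairwise distinct. So $\alpha$ hits $v$ under at most
one set of each class. Therefore,
\[
P(\alpha,v)\le\sum_{j=0}^r4^{j-r}\Pr[J=j]
\le4^{-r}+2\Omega\,4^{-r}\sum_{j=1}^r2^j\le2^{-r}(1+4\Omega),
\]
as claimed. \hfill$\Box$

\begin{theorem}\label{thm:low}
For all $d,k\ge1$, the theory $T_{d,k}$ has depth $d+1$ and length at most
$(c_0k)^d$. For any $\cS$ and $\cS'$, every world-by-world translation of
$T_{d,k}$ of depth at most $d$ has at least $2^{k-3}$ distinct modal atoms
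and length at least $2^{(k-3)d}$.
\end{theorem}
Proof: Let $\Gamma$ be the set of modal atoms of such a translation $T'$. By
$(*)$ and Lemma~\ref{lem:flip} with $B=\{\rho\}$, for every $s$ not
containing $\rho$ some member of $\Gamma$ hits $\rho$ under $s$. Thus
$\sum_{\alpha\in\Gamma}P(\alpha,\rho)\ge1$, and Lemma~\ref{lem:hit} gives
\begin{equation}\label{eq:weight}
\sum_{\alpha\in\Gamma}\omega(\alpha)\ge2^{kd}.
\end{equation}

Let $Q\ge1$ be the number of members of $\Gamma$, and $\Omega_i$ the total
weight of those of depth at most $i$. Then $\Omega_0=0$ and
$\Omega_i\le Q(1+4\Omega_{i-1})$. Hence $\Omega_d\le(5Q)^d$, and
(\ref{eq:weight}) yields $Q\ge2^k/5\ge2^{k-3}$.

For the length, we note that distinct modal atoms of equal depth occupy
disjoint parts of a formula. By induction, a modal atom $\alpha$ of depth $i$
therefore satisfies
\[
\omega(\alpha)\le1+4|\alpha|(5+\cdots+5^{i-1})\le5^i|\alpha|.
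\]
For the same reason, the sum in (\ref{eq:weight}) is at most
$|T'|(5+\cdots+5^d)\le8^d|T'|$. \hfill$\Box$

\begin{corollary}\label{cor:trade}
There is $\varepsilon>0$ such that the following holds whenever
$1\le d\le\varepsilon\log N$. In the worst case over theories of length at
most $N$, the least length of a world-by-world translation of depth at most
$d$ is $2^{\Theta(dN^{1/d})}$, and the least size is between
$2^{\Omega(N^{1/d})}$ and $O(N2^{N^{1/d}})$. The same bounds hold for
replacing a formula by an S5-equivalent formula of depth at most $d$.
\end{corollary}
Proof: The upper bounds come from Theorem~\ref{thm:up}, whose proof replaces
formulas by equivalent ones. For the lower bounds, take
$k=\lfloor N^{1/d}/c_0\rfloor$ in Theorem~\ref{thm:low}. If $\varepsilon$ is
small enough, then $k\ge6$ and so $k-3=\Omega(N^{1/d})$.

For S5, let $\varphi$ be S5-equivalent to $\beta_\rho$, and let
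$\rho\notin s$. The structures $\cA_s$ and $\cA_{s\cup\{\rho\}}$ have a
common world, and by Lemma~\ref{lem:models} they give $\varphi$ different
values there (any additional atoms of $\varphi$ are taken to be false). So
$(*)$ holds for $\{\varphi\}$ with $\pi(W)=\{W\}$, and the same proof
applies. \hfill$\Box$

\smallskip
In particular, the depth needed to guarantee polynomial length is
$\Theta(\log N)$, while for polynomial size it is
$\Theta(\log N/\log\log N)$. The two exponents have the same form as those
for bounded-depth circuits \cite{h86} and formulas \cite{r18} computing
parity, although here the Boolean structure is not restricted at all.

\section{Flattening with One New Atom}

We now allow one new atom $z$, whose value in a world may depend on the other
worlds. The construction combines two known ideas. A few counterexample
worlds determine the values of all modal atoms of a theory. This is Ladner's
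small-model argument for S5 \cite{l77}, and manifold programs \cite{fw09}
collect witnesses in a similar way. Moreover, a small set can be recovered
from a fixed list of tests, as in the superimposed codes of Kautz and
Singleton \cite{ks64}. We will mark the counterexamples with $z$, and use the
fixpoint condition in the definition of an epistemic model to force the
marking to be correct and unique.

Let $T$ have the atoms $V=\{x_1,\ldots,x_n\}$ and the modal atoms
$K\psi_1,\ldots,K\psi_m$, listed so that subformulas come first. We assume
$n,m\ge1$, as otherwise flattening is trivial. We order worlds
lexicographically. If $K\psi_i$ is false in a structure $\cA$, let $W_i$ be
the least $W\in\cA$ with $\la\cA,W\ra\not\models\psi_i$. These worlds form
the set $\core(\cA)$, which has at most $m$ elements. We define
\[
\cA^\flat=\{W\cup\{z\}\mid W\in\core(\cA)\}\cup(\cA\setminus\core(\cA)).
\]
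Erasing $z$ from $\cA^\flat$ gives back $\cA$.

A possibly empty set $Z$ of worlds \emph{selects} a world $W$ if, for some
$i$, we have $\la Z,W\ra\not\models\psi_i$, and $\la Z,W'\ra\models\psi_i$
for all $W'\in Z$ with $W'<W$. This condition does not mention $\cA$.

\begin{lemma}\label{lem:core}
For every structure $\cA$, the sets $\cA$ and $\core(\cA)$ agree on all modal
atoms of $T$. Moreover, $\core(\cA)$ is the only solution of the equation
\[
Z=\{W\in\cA\mid Z\mbox{ selects }W\}.
\]
\end{lemma}
Proof: Let $Z\subseteq\cA$ agree with $\cA$ on $K\psi_j$ for all $j<i$. Then
$\psi_i$ has the same value at $\la Z,W\ra$ and $\la\cA,W\ra$, for every $W$.
If $K\psi_i$ is true in $\cA$, it is therefore true in $Z$. If it is false in
$\cA$, then $Z$ selects $W_i$, and $K\psi_i$ is false in $Z$ provided that
$W_i\in Z$. We use this observation in two inductions on $i$.

First, if $\core(\cA)\subseteq Z\subseteq\cA$, then $Z$ and $\cA$ agree on
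all modal atoms of $T$. Such a set $Z$ selects every $W_i$. It selects no
other world of $\cA$, because any other counterexample to $\psi_i$ in $\cA$
is preceded by $W_i\in Z$. In particular, $\core(\cA)$ is a solution.

Second, let $Z$ be a solution. At step $i$ of the induction, $Z$ selects
$W_i$ if that world exists, and so contains it. Hence $Z$ agrees with $\cA$
on $K\psi_i$. Thus $\core(\cA)\subseteq Z\subseteq\cA$, and the previous
paragraph gives $Z=\core(\cA)$. \hfill$\Box$

\smallskip
Next, we show how flat formulas can read the marked worlds. Let $q$ be the
least power of two greater than $nm^2$. For $t$ in the field $\mathbb{F}_q$,
let $h_t(W)=\sum_{x_j\in W}t^{j-1}$. Two distinct worlds have equal images
for at most $n-1$ values of $t$. Hence, for every set of at most $m$ worlds,
some $h_t$ is injective on it.

For $t,c\in\mathbb{F}_q$, the condition $h_t(W)=c$ is a conjunction of
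$\log q$ parity conditions on the atoms. It is thus expressed by a modal-free
formula $\chi_{t,c}$ of length $O(n^2\log q)$. Our translation will use only
the modal atoms
\[
\kappa^+_{t,c,j}=K(z\land\chi_{t,c}\to x_j),\qquad
\kappa^-_{t,c,j}=K(z\land\chi_{t,c}\to\neg x_j).
\]
We set $\mathbf{u}_{t,c}=(\kappa^+_{t,c,1},\ldots,\kappa^+_{t,c,n})$ and
\[
\mathit{ok}=\bigvee_t\bigwedge_{c,j}(\kappa^+_{t,c,j}\lor\kappa^-_{t,c,j}),
\qquad
\mathit{one}_{t,c}=\bigwedge_j
(\kappa^+_{t,c,j}\leftrightarrow\neg\kappa^-_{t,c,j}).
\]
For a structure $\cB$ over $V\cup\{z\}$, let
$Z(\cB)=\{W\subseteq V\mid W\cup\{z\}\in\cB\}$. Then $\mathit{ok}$ holds in
$\cB$ exactly when some $h_t$ is injective on $Z(\cB)$. The formula
$\mathit{one}_{t,c}$ holds exactly when there is a unique $W\in Z(\cB)$ with
$h_t(W)=c$. In that case, the values of $\mathbf{u}_{t,c}$ form the
characteristic vector of $W$.

For a formula $\varphi$ over $V$ and an $n$-tuple $\mathbf{u}$ of flat
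formulas, we define a flat formula $\varphi[\mathbf{u}]$. The operation
commutes with the Boolean connectives, $x_j[\mathbf{u}]=u_j$, and
\[
(K\psi)[\mathbf{u}]=\bigwedge_{t,c}
(\mathit{one}_{t,c}\to\psi[\mathbf{u}_{t,c}]).
\]
The last formula is subjective and does not depend on $\mathbf{u}$.

\begin{lemma}\label{lem:read}
Let $\cB\models\mathit{ok}$, and let the values of $\mathbf{u}$ at
$\la\cB,Y\ra$ form the characteristic vector of a world $W\subseteq V$. Then
$\la\cB,Y\ra\models\varphi[\mathbf{u}]$ if and only if
$\la Z(\cB),W\ra\models\varphi$.
\end{lemma}
Proof: We use induction on $\varphi$, for all $\mathbf{u}$ at once. Only the
case of $K\psi$ needs an argument. Since some $h_t$ is injective on $Z(\cB)$,
the tuples $\mathbf{u}_{t,c}$ for which $\mathit{one}_{t,c}$ holds describe
all worlds of $Z(\cB)$, and only those. By the induction hypothesis,
$(K\psi)[\mathbf{u}]$ says that $\psi$ holds at each of them. \hfill$\Box$

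\smallskip
Let $\mathbf{x}=(x_1,\ldots,x_n)$, and let $\mathbf{u}<\mathbf{x}$ stand for
the usual formula for lexicographic comparison. We define
\begin{gather*}
\mathit{sel}=\bigvee_{i=1}^m\Bigl(\neg\psi_i[\mathbf{x}]\land
\bigwedge_{t,c}\bigl(\mathit{one}_{t,c}\land(\mathbf{u}_{t,c}<\mathbf{x})
\to\psi_i[\mathbf{u}_{t,c}]\bigr)\Bigr),\\
T^\flat=\{\varphi[\mathbf{x}]\mid\varphi\in T\}\cup
\{z\lor\neg z,\ \neg\neg\mathit{ok},\
\neg\neg(z\leftrightarrow\mathit{sel})\}.
\end{gather*}

\begin{theorem}\label{thm:one}
The theory $T^\flat$ is flat and has one new atom. For every $\cS$, the map
$\cA\mapsto\cA^\flat$ is a bijection between the epistemic $\cS$-models of
$T$ and those of $T^\flat$. Moreover:
\begin{enumerate}
\item $\|T^\flat\|$ is polynomial in $\|T\|$ and, with equal subformulas
shared, $T^\flat$ can be constructed in polynomial time;
\item if $T$ has length $N$ and depth $d$, then $|T^\flat|=N^{O(d)}$;
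\item whatever the depth of $T$, there is a flat theory of length
$N^{O(\log N/\log\log N)}$ with the same atoms and epistemic $\cS$-models as
$T^\flat$.
\end{enumerate}
\end{theorem}
Proof: Let $\cB$ be a structure over $V\cup\{z\}$ and let $Z=Z(\cB)$. If
$\cB\not\models\mathit{ok}$, then $(T^\flat)^\cB$ has no models. Assume that
$\cB\models\mathit{ok}$. By Lemma~\ref{lem:read}, each formula
$(K\psi_i)[\mathbf{x}]$ has in $\cB$ the value that $K\psi_i$ has in $Z$.
Also, $\mathit{sel}$ holds at a world $Y$ exactly when $Z$ selects $Y\cap V$.
Properties (S1)--(S3) now give:
\begin{quote}
$(**)$ $\cS((T^\flat)^\cB)$ results from $\cS(T^Z)$ by adding $z$ to
precisely those worlds that $Z$ selects.
\end{quote}

Let $\cB$ be an epistemic $\cS$-model of $T^\flat$. Then
$\cB\models\mathit{ok}$. Set $\cA=\cS(T^Z)$. By $(**)$, $\cA$ is nonempty and
$Z=\{W\in\cA\mid Z\mbox{ selects }W\}$. Lemma~\ref{lem:core} yields
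$Z=\core(\cA)$ and $T^Z=T^\cA$. Thus $\cA=\cS(T^\cA)$ and $\cB=\cA^\flat$.

Conversely, let $\cA$ be an epistemic $\cS$-model of $T$ and let
$\cB=\cA^\flat$. Then $Z=\core(\cA)$ has at most $m$ elements, so
$\cB\models\mathit{ok}$. By Lemma~\ref{lem:core},
$\cS(T^Z)=\cS(T^\cA)=\cA$, and the selected worlds of $\cA$ are those of $Z$.
By $(**)$, $\cS((T^\flat)^\cB)=\cB$. The map is injective because erasing $z$
inverts it.

For (1), there are $q^2+1$ tuples $\mathbf{u}$ in use. Each Boolean
subformula of $T$ contributes one subformula per tuple, and each modal atom
contributes $O(q^2)$. The formulas $\kappa^\pm_{t,c,j}$, $\mathit{ok}$,
$\mathit{one}_{t,c}$ and $\mathit{sel}$ add polynomially many more. All
steps, including the construction of a field of order $q\le2nm^2$, take
polynomial time.

For (2), let $\varphi$ be any formula over $V$ of depth $e$. In forming
$\varphi[\mathbf{x}]$ or $\varphi[\mathbf{u}_{t,c}]$, each symbol of
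$\varphi$ is copied at most $q^{2e}$ times, and each copy contributes
$N^{O(1)}$ symbols. So the result has length at most $N^{O(e+1)}|\varphi|$,
and (2) follows.

For (3), we may assume that $N$ is large. Let
$e=\lceil\log N/\log\log N\rceil$ and $b=\lfloor N^{1/e}\rfloor\le\log N$.
Before applying the operation $[\,\cdot\,]$ to a formula of $T$ or to
$\psi_i$, we replace its maximal modal atoms by the equivalents of depth at
most $e$ from Proposition~\ref{prop:up}(1). These have length $N^{O(e)}$. We
do not change $q$ or the list $\psi_1,\ldots,\psi_m$ that defines selection.
By Lemma~\ref{lem:read}, $(**)$ remains true, and the estimate used for (2)
gives total length $N^{O(e)}$. \hfill$\Box$

\smallskip
For example, the theories $T_{1,k}$ have length $O(k)$. Their flat
world-by-world translations need $2^{k-3}$ modal atoms, whereas
$T_{1,k}^\flat$ has length polynomial in $k$.

\section{Connection to Epistemic Programs}

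An \emph{epistemic program} \cite{t11} is a flat theory consisting of rules.
The body of a rule is a conjunction of literals and possibly negated modal
atoms, and its head is a disjunction of atoms. We also admit choice rules,
which appear in the modeling section of \cite{t11}. Under the stable
semantics, the shared subformulas of $T^\flat$ can be represented by atoms
that are true in every world. The tool is the saturation technique of Eiter
and Gottlob \cite{eg95}.

\begin{theorem}\label{thm:prog}
Given $T$ and $\cS$, one can construct in polynomial time an epistemic
program $\Pi$ with choice rules, of polynomial length, and a set $D$ of new
atoms such that the epistemic stable models of $\Pi$ are exactly the
structures $\{W\cup D\mid W\in\cA^\flat\}$, where $\cA$ is an epistemic
$\cS$-model of $T$.
\end{theorem}
Proof: Let $V'=V\cup\{z\}$. We build a Boolean circuit with binary gates. Its
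inputs describe the values of the modal atoms of $T^\flat$ and two sets
$W,X\subseteq V'$. Let $F$ be the reduct of $T^\flat$ given by these values.
The circuit outputs 1 if and only if $W\models F$ and, in case $\cS\neq\cM$,
it is not true that $X\subsetneq W$ and $X\models^WF$. By
Theorem~\ref{thm:one}(1), polynomially many gates suffice. We have
$W\in\cS(F)$ if and only if the output is 1 for every $X$.

Let $D$ contain two atoms $g^0$ and $g^1$ for each gate $g$, and let $o$ be
the output gate. The program $\Pi$ consists of the following rules:
\begin{enumerate}
\item $a\lor\neg a$, for $a\in V'$;
\item $\lambda\to g^1$ and $\neg\lambda\to g^0$, if the input gate $g$ reads
the modal atom $\lambda$, or the value of the atom $\lambda$ in $W$;
\item $g^0\lor g^1$, if $g$ reads a bit of $X$;
\item $g_1^i\land g_2^j\to g^{f(i,j)}$, for $i,j\in\{0,1\}$, if $g$ computes
$f(g_1,g_2)$;
\item $o^1\to p$, for $p\in D$;
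\item $\neg o^1\to\bot$.
\end{enumerate}
The modal atoms $\kappa^\pm_{t,c,j}$ have polynomial length, and hence so
does $\Pi$.

Fix the values of the modal atoms. By rules 5 and 6, the models of the
corresponding reduct of $\Pi$ are the sets $W\cup D$ with $W\subseteq V'$.
Such a set fails to be stable exactly when it has a proper subset $Y$ that
contains $W$, contains the atoms $g^i$ supplied by rules 2, and is closed
under rules 3--5. Given such a $Y$, we have $o^1\notin Y$. For each bit $g$
of $X$, we choose a value $i$ with $g^i\in Y$. By rules 4, $Y$ then contains
the atom for the value of every gate, so the output is 0. Conversely, if some
$X$ gives output 0, then $W$ together with the atoms for the gate values is
such a set $Y$.

Thus the stable models of the reduct are the sets $W\cup D$ with
$W\in\cS(F)$. The modal atoms do not mention $D$, so the assertion follows
from Theorem~\ref{thm:one}. \hfill$\Box$

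\smallskip
The atom $z$ cannot be dropped from this result. Indeed,
$\pi(W)=\{W\cup D\}$ is a world-by-world recoding, so Theorem~\ref{thm:low}
applies to it.

\section{Discussion}

Nesting of $K$ behaves differently from the features compared in \cite{t11}.
Like strong negation, it does not affect the complexity of model existence.
Unlike strong negation, it cannot be removed concisely by recoding worlds,
and for each fixed $d$ even the step from depth $d+1$ to depth $d$ has
superpolynomial cost. No complexity assumption is involved. A small shallow
theory has too few modal atoms to tell the intended models apart. For that
reason, Theorem~\ref{thm:low} also holds when the target is interpreted by
any other semantics in which the values of the modal atoms determine the
model. This covers the epistemic versions of the minimal-model and
Faber--Leone--Pfeifer semantics suggested in \cite{t11}.

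One new atom removes the obstacle, and it needs to be true in at most $m$
worlds, where $m$ is the number of modal atoms. We have not determined
whether, for theories of unbounded depth, polynomial \emph{length} can be
achieved with $z$ as the only new atom. If all polynomial-size circuits had
polynomial-length formulas, then rewriting $\mathit{sel}$ and the formulas
$(K\psi_i)[\mathbf{x}]$ would achieve it. A negative answer would therefore
show that $\mathit{P}$ is not contained in nonuniform $\mathit{NC}^1$.

\end{document}
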